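\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Which clusters are empirically identifiable, including clusters of fewer than $\sqrt n$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\\
In a fixed classification model, such as the one behind $k$-means, the cluster memberships form an unknown non-random sequence. It is determined exactly which assumptions on this sequence, among those preserved by merging clusters, allow the cluster parameters to be estimated consistently. The condition is that the family of admissible clusters has capacity zero. It is the same for all identifiable mixture families with mild continuity properties. For Gaussian clusters, a strictly stronger condition is shown to be necessary and sufficient for estimating the number of clusters. If every cluster is assumed to eventually hold at least $a_n$ of the first $n$ observations, both conditions reduce to $\sum_n a_n^2/n^2=\infty$. Clusters of size $\sqrt{n/\log n}$ are therefore large enough, although every estimator that ignores the observation order requires sizes of larger order than $\sqrt n$.

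\section{Introduction}
Hennig (2023) calls a parameter empirically identifiable if it has a consistent estimator, and shows that this can fail for parameters that are identifiable in the classical sense. One of his examples is the Gaussian fixed classification model, in which the cluster memberships are not empirically identifiable. For the cluster means the matter is left open. Their maximum likelihood estimator is $k$-means, which is inconsistent (Bryant, 1991). Hennig conjectures that consistent estimation needs conditions on the memberships under which an estimator for i.i.d.\ mixtures (Redner and Walker, 1984) can be applied.

The question treated here is which assumptions on the memberships are enough, and which are not. The assumptions may be about the sizes of the clusters or about their arrangement in time or space. The cluster proportions may vanish, or fail to converge.

Two lines of earlier work are related. The first concerns i.i.d.\ mixtures with a small weight. For two components, one of them known, Gadat et al.\ (2020) estimate a fixed location consistently if the expected size of its cluster is of larger order than $\sqrt n\log n$, and give lower bounds at the order $\sqrt n$. Cai et al.\ (2007) treat smaller clusters, with means that diverge with $n$.

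The second line concerns testing whether a known background distribution has been changed on an unknown set from a given family; see Arias-Castro et al.\ (2008), Addario-Berry et al.\ (2010), Berger and Peres (2013), and, for general signals, Lev et al.\ (2015). A weak change cannot be detected if the family carries a random set with exponential intersection tails in the sense of Benjamini et al.\ (1998). Zheng and Wang (2026) prove a converse to this second moment bound for finite dimensional Gaussian shifts, up to a constant factor in the signal strength.

In clustering there is no known background. Every cluster has to be located among the others, whose parameters and members are unknown too, and which may themselves be barely detectable. The main result is that exponential intersection tails are nevertheless the only obstacle to estimating all cluster parameters, for a general family of component distributions. For the number of clusters there is a further obstacle, which is also characterised.

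Section \ref{sex} states the answer for a guiding example. Section \ref{smain} gives the general criterion and constructs the estimator. Section \ref{snumber} is about the number of clusters, and Section \ref{smore} has further examples. Section \ref{sorder} shows what is lost without the observation order, and Section \ref{sconc} is a discussion. The proofs are collected in the Appendix.

\section{Small clusters in the $k$-means model}\label{sex}
Write $[n]=\{1,\ldots,n\}$, and $N_S(n)=|S\cap[n]|$ for $S\subseteq\N$.

\begin{example}\label{ekmeans}
Let $S_1,\ldots,S_k$ be an unknown partition of $\N$. Let $X_1,X_2,\ldots$ be independent with ${\cal L}(X_i)={\cal N}_p(\mu_j,\sigma^2I_p)$ for $i\in S_j$, where the pairwise different means and $\sigma^2$ are unknown. Let $(a_n)$ be a given positive nondecreasing sequence with $a_n/n\to0$. The only assumption on the partition is that every cluster $S$ fulfils
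\begin{equation}\label{egrowth}
N_S(n)\ge a_n\quad\mbox{for all sufficiently large }n.
\end{equation}
\end{example}

\begin{theorem}\label{tgrowth}
In Example \ref{ekmeans}, if $\sum_na_n^2/n^2=\infty$, then $k$, $\sigma^2$ and $\{\mu_1,\ldots,\mu_k\}$ are empirically identifiable. If $\sum_na_n^2/n^2<\infty$, then $\{\mu_1,\ldots,\mu_k\}$ is not empirically identifiable, even if $\sigma^2=1$ and $k\ge2$ are known.
\end{theorem}

Thus $a_n=\sqrt n/(\log n)^b$, for large $n$, is enough if and only if $b\le1/2$. In particular it is not enough that all clusters are infinite, so that conditions are needed, as Hennig conjectured. However, for $0\le b\le1/2$ no function of the empirical distribution is consistent for all $k$ (Theorem \ref{torder}). The conditions are therefore weaker than those required by the estimators for i.i.d.\ mixtures.

\section{Empirical identifiability of the cluster parameters}\label{smain}
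Let $(F_\tau)_{\tau\in\cT}$ be distributions on $\R^p$, where $\cT$ is a metric space. The full parameter consists of a partition of $\N$ into finitely many nonempty clusters $S_1,\ldots,S_k$, and of pairwise different $\tau_1,\ldots,\tau_k\in\cT$. The observations are independent, with
\[
{\cal L}(X_i)=F_{\tau_j}\quad\mbox{for }i\in S_j.
\]
The target is $\eta_0=\{\tau_1,\ldots,\tau_k\}$. Finite subsets of $\cT$ carry the Hausdorff metric, so the numbering of the clusters is irrelevant.

An assumption on the memberships is a set $\Gamma$ of admissible partitions. A quantity is empirically identifiable if some sequence of estimators based on $X_1,\ldots,X_n$ converges to it in probability for all $\tau_1,\ldots,\tau_k$ and all partitions in $\Gamma$. ``For given $k$'' means that only the partitions in $\Gamma$ with $k$ clusters are considered. Let $\cF$ be the family of all clusters of partitions in $\Gamma$. Subsets of $\N$ are identified with points of the compact space $\{0,1\}^\N$, and $\cF$ is assumed to be Borel. The following conditions will be used.
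\begin{description}
\item[(A1)] $\cT$ is $\sigma$-compact, $\tau\mapsto F_\tau$ is weakly continuous, and the $F_\tau$ are linearly independent.
\item[(A2)] For all $\lambda>1$ and $m\in\N$ there are $m$ different parameters, any two of which fulfil $F_\tau\ll F_{\tau'}$ and $\int(dF_\tau/dF_{\tau'})^2\,dF_{\tau'}\le\lambda$.
\item[(A3)] Merging two clusters of a partition in $\Gamma$ gives a partition in $\Gamma$.
\end{description}
Linear independence is the classical identifiability of finite mixtures (Yakowitz and Spragins, 1968). (A2) says that components can be close to each other. A {\it Gaussian family} will mean $F_\tau={\cal N}_p(\mu,\Sigma)$, where $\cT$ is a closed set of pairs $(\mu,\Sigma)$ that contains all $(\mu,I_p)$. Such a family fulfils (A1), and it fulfils (A2) with $\Sigma=I_p$.

Typically one specifies a Borel family $\cG$ of nonempty sets that count as large enough, closed under taking supersets. The set $\Gamma(\cG)$ of all finite partitions into members of $\cG$ then fulfils (A3), and $\cF=\{S\in\cG:\ \N\setminus S\in\cG\}\cup\{\N\}$.

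\begin{definition}
For $\lambda>1$, the {\bf $\lambda$-energy} of a distribution $\pi$ on $\{0,1\}^\N$ is
\[
\cE_\lambda(\pi)=\iint\lambda^{|S\cap S'|}\,d\pi(S)\,d\pi(S').
\]
The {\bf $\lambda$-capacity} of a Borel family ${\cal A}$ is $\sup\{1/\cE_\lambda(\pi):\pi({\cal A})=1\}$. The family is {\bf polar} if its $\lambda$-capacity is zero for every $\lambda>1$.
\end{definition}
Finite energy for some $\lambda>1$ is the property of exponential intersection tails.

\begin{theorem}\label{tmain}
\begin{enumerate}
\item[(a)] Assume (A1). If $\cF$ is polar, then for every given $k$ there is an estimator that converges to $\eta_0$ almost surely.
\item[(b)] Assume (A2) and (A3). If $\cF$ is not polar, then $\eta_0$ is not empirically identifiable for given $k=2$. This extends to every given $k\ge2$ if $\Gamma=\Gamma(\cG)$ and $\cG$ contains all sets of positive density.
\end{enumerate}
Under (A1)--(A3), therefore, $\eta_0$ is empirically identifiable for every given $k$ if and only if $\cF$ is polar.
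\end{theorem}

The criterion does not involve the component distributions. Part (b) is a second moment argument of a familiar kind (compare Berger and Peres, 2013, Lemma 2.4). The rest of this section explains part (a).

The construction starts from coin tossing. For $s\in[-1,1]^n$ let $E_s$ denote expectation for independent signs $b_1,\ldots,b_n\in\{-1,1\}$ with means $s_1,\ldots,s_n$. For $f:\{-1,1\}^n\to\R$ put $\bar f(s)=E_sf$. This is a polynomial that is affine in each variable, and it is regarded as a function on $\R^n$. A {\it weight} is a family of numbers $w_T\ge0$, indexed by the finite sets $T\subset\N$, with $w_\emptyset>0$ and $\sum_Tw_T^2\le1$. Put
\[
W_n(S,t)=\sum_{T\subseteq S\cap[n]}w_Tt^{|T|}.
\]

\begin{lemma}\label{lcoin}
\begin{enumerate}
\item[(a)] For $m\in\N$ let $t_m\in(0,1]$, and let ${\cal A}_m$ be a Borel family of $(1+t_m^2)$-capacity zero. There is a weight with $W_n(S,t_m)\to\infty$ as $n\to\infty$, for all $m$ and all $S\in{\cal A}_m$.
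\item[(b)] For every weight there are functions $U_n:\{-1,1\}^n\to(0,\infty)$, nondecreasing in $n$ along every sign sequence, such that for all $S\subseteq\N$ and $\delta\in(0,1/2]$,
\[
E_0U_n^2\le2,\qquad E_{\delta1_S}U_n^{-2}\le1/W_n(S,\delta/9).
\]
\end{enumerate}
\end{lemma}

Part (a) is an application of the duality theorem of Ambrosio et al.\ (2015). Part (b) is a form of reverse hypercontractivity (Borell, 1982). The idea of obtaining a test from infinite energy by such an inequality is not new; it corresponds to Theorem 2 and Lemma 1 of Zheng and Wang (2026). A direct proof of the version needed here is included.

Every candidate for $\eta_0$ will give ways of turning the observations into coins that are fair if the candidate is correct. There is a continuum of wrong candidates, and the evidence against them may grow arbitrarily slowly, so a union bound over a fine grid is not available. The next lemma replaces it. Its constant depends neither on $n$ nor on the dimension.

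\begin{lemma}\label{ltransfer}
Let $\zeta_1,\ldots,\zeta_n$ be independent centred random elements of a separable real Hilbert space, with $E\|\zeta_i\|^2\le1$. For all $f:\{-1,1\}^n\to\R$ and $s\in[-1/2,1/2]^n$,
\[
E\sup_{\|c\|\le1/2}\bar f\big(s_1+\langle c,\zeta_1\rangle,\ldots,s_n+\langle c,\zeta_n\rangle\big)^2\le2E_sf^2.
\]
\end{lemma}

This is applied in the space of complex functions that are square integrable under ${\cal N}_p(0,I_p)$, regarded as a real Hilbert space. For $x\in\R^p$ let $u(x)$ be the unit vector $z\mapsto\exp({\rm i}z'x)$. Then $\varphi_\tau=\int u\,dF_\tau$ is the characteristic function of $F_\tau$. For finite $\eta\subset\cT$ let $V_\eta$ be the span of $\{\varphi_\tau:\tau\in\eta\}$. Given a weight, the evidence against $\eta$ is measured by
\[
R_n(\eta)=\sup\Big\{\bar U_n\big(\langle c,u(X_1)\rangle,\ldots,\langle c,u(X_n)\rangle\big):\ \|c\|\le1/2,\ c\perp V_\eta\Big\}.
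\]
It is nondecreasing in $n$. Let $\Delta_j(\eta)$ be the distance of $\varphi_{\tau_j}$ from $V_{\eta\cup(\eta_0\setminus\{\tau_j\})}$. Under (A1), $\Delta_j(\eta)>0$ whenever $\tau_j\notin\eta$.

\begin{lemma}\label{lkey}
For every weight and every partition:
\begin{enumerate}
\item[(a)] $E\sup_nR_n(\eta_0)^2\le4$.
\item[(b)] For $j\le k$ and $\delta\in(0,1/2]$ there are random variables $Z_{nj\delta}>0$ with $EZ_{nj\delta}^2\le2/W_n(S_j,\delta/9)$, such that $R_n(\eta)\ge1/Z_{nj\delta}$ simultaneously for all finite $\eta$ with $\Delta_j(\eta)\ge2\delta$.
\end{enumerate}
\end{lemma}

The estimator in Theorem \ref{tmain} approximately minimises $R_n$ over the sets of size $k$, after adding a fixed penalty that keeps it in a compact set.

\begin{remark}
By Lemma \ref{lkey}(a), the sets $\{\eta:R_n(\eta)\le2/\sqrt\alpha\}$ cover $\eta_0$ for all $n$ at once with probability at least $1-\alpha$. This needs no assumption on the partition.
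\end{remark}

\section{The number of clusters}\label{snumber}
For given $k$ it is enough that the evidence against wrong candidates diverges, because the best candidate can be taken. If $k$ is unknown, it has to be decided how much evidence justifies an additional cluster. This requires a common rate of divergence, which is not implied by polarity. The exact condition is derived for Gaussian families, using a uniform version of their linear independence.

\begin{lemma}\label{lgauss}
In a Gaussian family, for all $\tau_0\in\cT$, $\epsilon>0$ and $m\in\N$, the distance of $\varphi_{\tau_0}$ from $V_\eta$ is bounded away from zero over all $\eta$ that have at most $m$ elements, each at distance at least $\epsilon$ from $\tau_0$.
\end{lemma}

\begin{theorem}\label{tnumber}
For a Gaussian family, under (A3), the following are equivalent.
\begin{enumerate}
\item[(a)] $k$ is empirically identifiable.
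\item[(b)] $(k,\eta_0)$ is empirically identifiable.
\item[(c)] For every $\lambda>1$, $\cF$ is contained in a countable union of closed families of $\lambda$-capacity zero.
\end{enumerate}
\end{theorem}

With ``Borel'' in place of ``closed'', (c) would say that $\cF$ is polar. Countable unions of closed sets play a similar role in the criterion of Dembo and Peres (1994) for testing hypotheses about i.i.d.\ data.

\section{Further examples}\label{smore}
Assumption (\ref{egrowth}) requires a cluster to be large at all late times. A cluster may instead occur in bursts, so that it is large only at infinitely many unknown times, which can differ between clusters. The threshold then moves above $\sqrt n$. Put
\[
\ell(S)=\limsup_{n\to\infty}\frac{N_S(n)}{\sqrt{n\log\log n}}.
\]

\begin{corollary}\label{cburst}
Assume (A1) and (A2), and let $\Gamma=\Gamma(\cG)$.
\begin{enumerate}
\item[(a)] If $\cG=\{S:\ell(S)=\infty\}$, then $\eta_0$ is empirically identifiable for every given $k$.
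\item[(b)] If $\cG=\{S:\ell(S)\ge C\}$ with $0<C<\infty$, then $\eta_0$ is not empirically identifiable for any given $k\ge2$.
\item[(c)] If $\cG=\{S:\limsup_nN_S(n)/n>0\}$ and the family is Gaussian, then $\eta_0$ is empirically identifiable for every given $k$, but $k$ is not empirically identifiable.
\end{enumerate}
\end{corollary}

Part (c) shows that the criteria of Theorems \ref{tmain} and \ref{tnumber} differ. The next assumption is about shape. It could be made in image segmentation, where observations belong to the sites of a lattice. The sites may be observed in any fixed order.

\begin{corollary}\label{clattice}
Identify $\N$ with $\mathbb Z^d$, and let $\cG$ consist of the sets that have an infinite connected subset. Consider a Gaussian family and $\Gamma=\Gamma(\cG)$. For $d=2$, $(k,\eta_0)$ is empirically identifiable. For $d\ge3$, $\eta_0$ is not empirically identifiable even for given $k=2$.
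\end{corollary}

Berger and Peres (2013, Theorem 1.2) found the same change between dimensions two and three for detecting a path against a known background. The geometric input here is the same as theirs. Theorems \ref{tmain} and \ref{tnumber} turn it into a statement about estimation with all distributions and their number unknown.

\section{Observing only the empirical distribution}\label{sorder}
Hennig (2023, Section 5) discusses how the observation order helps to detect dependence. In the present model it is informative although the observations are independent.

\begin{theorem}\label{torder}
For a Gaussian family, under (A3), $\eta_0$ has for every given $k$ a consistent estimator that is symmetric in $X_1,\ldots,X_n$ if and only if $N_S(n)/\sqrt n\to\infty$ for all $S\in\cF$.
\end{theorem}

This is the order $\sqrt n$ known from i.i.d.\ mixtures. Informally, the difference from Theorem \ref{tgrowth} arises as follows. A cluster with about $a_n$ members between $n/2$ and $n$ contributes information of order $a_n^2/n$. A symmetric estimator dilutes the early observations among the later ones. With the order available, the contributions for $n=2,4,8,\ldots$ can be added, and their sum diverges together with $\sum_na_n^2/n^2$.

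\section{Conclusion}\label{sconc}
The cluster parameters of a fixed classification model are empirically identifiable unless an admissible cluster can be drawn at random in such a way that the overlap of two draws has an exponential moment. Convergent or positive proportions are not needed, and neither is the ability to classify any single observation.

The estimators serve to prove existence, and no claim is made about computing them. Theorems \ref{tnumber} and \ref{torder} are stated for Gaussian families because they rely on Lemma \ref{lgauss}. The negative results use (A3), and in general they use components that are close to each other, so they do not settle what happens under a known minimum separation. Theorem \ref{tgrowth} is an exception: the random cluster in its proof has finite energy for every $\lambda$, so that no fixed separation of the means helps.

\section*{Appendix: Proofs}
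The proofs are ordered so that each uses only earlier ones. Three elementary facts are needed. First, expanding $(1+(\lambda-1))^{|S\cap S'|}$ gives
\begin{equation}\label{eenergy}
\cE_\lambda(\pi)=\sum_{T\ {\rm finite}}(\lambda-1)^{|T|}\,\pi\{S:T\subseteq S\}^2.
\end{equation}
Second, let $\pi_i=\pi\{S:i\in S\}$. Finite energy implies $\sum_i\pi_i^2<\infty$, hence $\sum_i\pi_i/i<\infty$. Then $\sum_{i\in S}1/i<\infty$ almost surely, and by Kronecker's lemma $S$ almost surely has density zero. Third, conditioning on an event of positive probability preserves finite energy. Therefore a countable union of families of $\lambda$-capacity zero has $\lambda$-capacity zero.

\subsection*{Proof of Lemma \ref{lcoin}}
(a) The following consequence of Ambrosio et al.\ (2015, Theorem 5.1) is used. Let $\kappa$ be a finite measure on a Polish space, and ${\cal M}$ a Borel set of nonzero finite measures on this space. If
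\begin{equation}\label{emod}
\inf\Big\{\int f^2d\kappa:\ f\ge0,\ \int f\,d\nu\ge1\mbox{ for all }\nu\in{\cal M}\Big\}
\end{equation}
is positive, then some probability measure on ${\cal M}$ has a barycentre with a density in $L^2(\kappa)$.

Fix one pair $({\cal A},t)=({\cal A}_m,t_m)$. On the countable discrete space of finite sets $T$, put $\beta_T=\prod_{i\in T}2^{-i}$, which is summable, and
\[
\kappa\{T\}=\beta_T^2,\qquad\nu_S\{T\}=\beta_Tt^{|T|}1(T\subseteq S).
\]
The map $S\mapsto\nu_S$ is continuous and injective, so ${\cal M}=\{\nu_S:S\in{\cal A}\}$ is Borel. Probability measures on ${\cal M}$ correspond to probability measures $\pi$ on ${\cal A}$. The barycentre has density $t^{|T|}\pi\{S:T\subseteq S\}/\beta_T$. By (\ref{eenergy}), its squared norm is $\cE_{1+t^2}(\pi)=\infty$. Hence (\ref{emod}) is zero.

Writing $w_T=\beta_Tf(T)$, there are therefore nonnegative families $w$ of arbitrarily small $\ell^2$-norm with $\sum_{T\subseteq S}w_Tt^{|T|}\ge1$ for all $S\in{\cal A}$. For all $m,l\in\N$ choose one for $({\cal A}_m,t_m)$ with norm at most $2^{-m-l-1}$. Add all of them, and add $1/2$ to $w_\emptyset$. This gives the required weight.

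(b) Let $\partial_D=\prod_{i\in D}\partial/\partial y_i$, and define
\[
g_n(y)=\sum_{T\subseteq[n]}w_T9^{-|T|}\prod_{i\in T}y_i,\qquad
M_n(b)=\sum_{D\subseteq[n]}64^{|D|}\big(\partial_Dg_n(b)\big)^2,
\]
and $U_n=\max_{m\le n}M_m^{1/4}$. For fair signs, every $\partial_Dg_n(b)$ is a martingale in $n$ once $D\subseteq[n]$, so $M_n$ is a submartingale. By orthogonality,
\[
E_0M_n=\sum_{T\subseteq[n]}w_T^2(65/81)^{|T|}\le1.
\]
By Doob's inequality, $U_n^2>x$ has probability at most $\min(1,x^{-2})$. Thus $E_0U_n^2\le2$.

Now let $s=\delta1_S$, and for $0\le j\le n$ put
\[
H_j=\sum_{D\subseteq[j]}64^{|D|}\big(\partial_Dg_n(b_1,\ldots,b_j,s_{j+1},\ldots,s_n)\big)^2.
\]
Then $H_0=W_n(S,\delta/9)^2>0$ and $H_n=M_n$. Fix $b_1,\ldots,b_{j-1}$. Let $a$ and $v$ be the vectors with entries $8^{|D|}\partial_Dg_n$ and $8^{|D|}\partial_j\partial_Dg_n$ for $D\subseteq[j-1]$, evaluated at $(b_1,\ldots,b_{j-1},s_j,\ldots,s_n)$. With $\xi=b_j-s_j$, which is centred and fulfils $|\xi|\le2$,
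\[
H_{j-1}=\|a\|^2,\qquad H_j=\|a+\xi v\|^2+64\|v\|^2.
\]
Assume inductively that $a\ne0$, and let $\theta=\langle a,v\rangle/\|a\|^2$. Projection on $a$ gives
\[
H_j/H_{j-1}\ge(1+\xi\theta)^2+64\theta^2>0.
\]
If $|\theta|\ge1/8$, this is at least 1. Otherwise $x=\xi\theta$ fulfils $|x|\le1/4$, and the ratio is at least $1+2x+17x^2$. Since
\[
(1-2x)(1+2x+17x^2)=1+13x^2-34x^3\ge1,
\]
it follows that $H_{j-1}/H_j\le1-2\xi\theta$. In both cases the conditional expectation of $1/H_j$ is at most $1/H_{j-1}$. Hence $M_n>0$ everywhere and $E_sM_n^{-1}\le1/H_0$. Finally $E_sU_n^{-2}\le E_sM_n^{-1/2}\le H_0^{-1/2}$.

\subsection*{Proof of Lemma \ref{ltransfer}}
Write $\bar f(s+y)=\sum_{T\subseteq[n]}f_T\prod_{i\in T}y_i$. Substituting $y=b-s$ and using independence,
\[
E_sf^2=\sum_Tf_T^2\prod_{i\in T}(1-s_i^2)\ge\sum_T2^{-|T|}f_T^2.
\]
For $T=\{i_1<\ldots<i_r\}$ let $\zeta_T=\zeta_{i_1}\otimes\cdots\otimes\zeta_{i_r}$, an element of the $r$th Hilbert tensor power, with $\zeta_\emptyset=1$. Let $G_r=\sum_{|T|=r}f_T\zeta_T$. If $T\ne T'$ have the same size and $i\in T\setminus T'$, then $\langle\zeta_T,\zeta_{T'}\rangle$ is linear in $\zeta_i$, so it has expectation zero. Therefore $E\|G_r\|^2\le\sum_{|T|=r}f_T^2$.

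The value of $\bar f$ in the lemma is $\sum_r\langle c^{\otimes r},G_r\rangle$. For all $\|c\|\le1/2$, its square is at most
\[
\Big(\sum_{r\ge0}2^{-r}\|G_r\|\Big)^2\le2\sum_{r\ge0}2^{-r}\|G_r\|^2.
\]
Taking expectations proves the lemma.

\subsection*{Proof of Lemma \ref{lkey}}
Lemma \ref{ltransfer} applies to $\zeta_i=u(X_i)-Eu(X_i)$.

(a) If $c\perp V_{\eta_0}$, then $\langle c,u(X_i)\rangle=\langle c,\zeta_i\rangle$ for all $i$. With $f=U_n$ and $s=0$, this gives $ER_n(\eta_0)^2\le2E_0U_n^2\le4$. Now use monotone convergence.

(b) Take $f=1/U_n$ and $s=\delta1_{S_j}$, and let
\[
Z_{nj\delta}=\sup_{\|c\|\le1/2}\big|\bar f\big((s_i+\langle c,\zeta_i\rangle)_{i\le n}\big)\big|.
\]
Lemmas \ref{ltransfer} and \ref{lcoin}(b) give the bound on $EZ_{nj\delta}^2$.

Suppose that $\Delta_j(\eta)\ge2\delta$. Let $v$ be the component of $\varphi_{\tau_j}$ orthogonal to $V_{\eta\cup(\eta_0\setminus\{\tau_j\})}$, and let $c=\delta v/\|v\|^2$. Then $\|c\|\le1/2$, $c\perp V_\eta$, and $\langle c,\varphi_{\tau_l}\rangle=\delta1(l=j)$. Thus
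\[
y_i:=\langle c,u(X_i)\rangle=s_i+\langle c,\zeta_i\rangle,\qquad|y_i|\le1/2.
\]
By Jensen's inequality, $R_n(\eta)\ge E_yU_n\ge1/E_yU_n^{-1}=1/\bar f(y)\ge1/Z_{nj\delta}$.

\subsection*{Proof of Theorem \ref{tmain}}
(a) Lemma \ref{lcoin}(a), with ${\cal A}_m=\cF$ and $t_m=1/m$, gives a weight with $W_n(S,t)\to\infty$ for all $S\in\cF$ and $t>0$.

By (A1), the $\varphi_\tau$ are linearly independent and depend continuously on $\tau$. On the sets $\eta$ of size exactly $k$, the orthogonal projection $\Pi_\eta$ on $V_\eta^\perp$ is therefore continuous in operator norm. The supremum defining $R_n$ runs over $c=\Pi_\eta c'$ with $\|c'\|\le1/2$. Hence $R_n$ is jointly continuous in such $\eta$ and the data.

Let $K_m\uparrow\cT$ be compact. Let $C_m$ be the compact set of all $\eta\subseteq K_m$ of size $k$ whose elements have pairwise distances at least $1/m$. Put $h(\eta)=\min\{m:\eta\in C_m\}$. Fix a countable list that contains a dense subset of every $C_m$. Let $\hat\eta_n$ be its first member at which $h+R_n$ exceeds the infimum over the list by less than 1. By continuity,
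\begin{equation}\label{ebound}
h(\hat\eta_n)+R_n(\hat\eta_n)\le B:=h(\eta_0)+\sup_mR_m(\eta_0)+1.
\end{equation}

By Lemma \ref{lkey} and Fatou's lemma, almost surely $B<\infty$ and $\liminf_nZ_{nj\delta}=0$ for all $j\le k$ and $\delta\in\{1/2,1/3,\ldots\}$. Consider this event. Every $\eta\ne\eta_0$ of size $k$ has $\Delta_j(\eta)>0$ for some $j$, and so $\sup_nR_n(\eta)=\infty$.

By (\ref{ebound}), all $\hat\eta_n$ lie in the compact set $C_{\lceil B\rceil}$. Let $\eta^*$ be a limit point. For $n\ge m$ one has $R_m(\hat\eta_n)\le R_n(\hat\eta_n)\le B$. Hence $R_m(\eta^*)\le B$ for every $m$, which forces $\eta^*=\eta_0$.

(b) Let $\pi(\cF)=1$ and $\cE_\lambda(\pi)<\infty$. Let $B_1,\ldots,B_{k-1}$ be the residue classes modulo $k-1$. Almost every $S$ has density zero, so the partition
\[
B_1\setminus S,\ \ldots,\ B_{k-1}\setminus S,\ S
\]
belongs to $\Gamma$. For $k=2$ this follows from (A3), and for larger $k$ from the additional assumption.

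Choose $\tau_1,\ldots,\tau_{k+1}$ as in (A2). Under $P_*$, let the observations be independent with distribution $F_{\tau_j}$ on $B_j$. Let $P_S$ and $P'_S$ arise from $P_*$ by changing the distribution on $S$ to $F_{\tau_k}$ and to $F_{\tau_{k+1}}$, respectively. Both belong to the model. Their values of $\eta_0$ are different and do not depend on $S$.

Let $L_n$ and $L'_n$ be the densities of $\int P_S\,d\pi$ and $\int P'_S\,d\pi$ relative to $P_*$, for the first $n$ observations. By Fubini's theorem and independence,
\begin{equation}\label{esecond}
E_*L_n^2\le\cE_\lambda(\pi),\qquad E_*(L'_n)^2\le\cE_\lambda(\pi),
\end{equation}
and
\[
E_*L_nL'_n\ge\iint\beta^{|S\cap S'|}\,d\pi(S)\,d\pi(S')>0.
\]
Here $\beta>0$ is the minimum of 1 and the numbers $\int(dF_{\tau_k}/dF_{\tau_j})\,dF_{\tau_{k+1}}$ for $j<k$. The integral is positive because $|S\cap S'|<\infty$ almost surely.

The martingales $L_n$ and $L'_n$ thus converge in $L^2(P_*)$, and the product of the limits has positive expectation. It follows that $\lim_nE_*\min(L_n,L'_n)>0$. A consistent estimator would give events $A_n$, determined by $X_1,\ldots,X_n$, with $P_S(A_n^c)+P'_S(A_n)\to0$ for almost all $S$. Integration over $S$ would then give $E_*\min(L_n,L'_n)\to0$, a contradiction.

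\subsection*{Proof of Lemma \ref{lgauss}}
Suppose that the claim fails. Then a sequence of linear combinations converges to $\varphi_{\tau_0}$. Division by $\varphi_{\tau_0}$ gives functions $f_n=\sum_{a=1}^mc_{an}e^{q_{an}}$ that converge to 1 locally in $L^1(\R^p)$, where
\[
q_{an}(z)={\rm i}z'(\mu_{an}-\mu_0)-\tfrac12z'(\Sigma_{an}-\Sigma_0)z.
\]
Measure polynomials by the Euclidean norm of their coefficients. The norms of the $q_{an}$ are bounded away from zero. After passing to a subsequence, there is for each $a$ a first order partial derivative $\partial^{(a)}$ such that $\beta_{an}=\|\partial^{(a)}q_{an}\|$ is bounded away from zero. Along a further subsequence, the operators
\[
D_{an}=\beta_{an}^{-1}\big(\partial^{(a)}-(\partial^{(a)}q_{an})\big)
\]
converge coefficientwise to $D_a=\alpha_a\partial^{(a)}-l_a$, where $\alpha_a\ge0$ and $l_a$ is a polynomial of norm 1.

Applied to $he^{q_{an}}$ with a polynomial $h$, every $D_{bn}$ gives a function of the same form, with the degree of $h$ raised by at most one. The operator $D_{an}$ itself gives $\beta_{an}^{-1}(\partial^{(a)}h)e^{q_{an}}$. In the product
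\[
D_{mn}^{2^{m-1}}\cdots D_{2n}^2D_{1n}
\]
there are $2^{a-1}-1$ factors to the right of $D_{an}^{2^{a-1}}$. The product therefore annihilates every $e^{q_{an}}$, and so it annihilates $f_n$.

Passing to the limit in the sense of distributions gives $D_m^{2^{m-1}}\cdots D_2^2D_11=0$. But $D_a$ maps every nonzero polynomial $h$ to a nonzero polynomial, because $l_ah$ has larger degree than $\partial^{(a)}h$. This is a contradiction.

\subsection*{Proof of Theorem \ref{tnumber}}
Clearly (b) implies (a).

Assume (a), with a consistent estimator $\hat k_n$, and fix $\lambda>1$. Choose $\tau_1,\tau_2$ as in (A2), and define $P_*$ and $P_S$ as in the proof of Theorem \ref{tmain}(b) with $k=2$. By (A3), $P_*$ belongs to the model, and so does $P_S$ for $S\in\cF\setminus\{\N\}$. The families
\[
\cK_m=\big\{S:\ P_S\{\hat k_n\ne1\}\ge1/2\mbox{ for all }n\ge m\big\}
\]
are closed, because the $n$th condition involves only $S\cap[n]$. Together with the closed polar family $\{\N\}$, they cover $\cF$. If $\pi(\cK_m)=1$ and $\cE_\lambda(\pi)<\infty$, then (\ref{esecond}) and the Cauchy--Schwarz inequality give, for $n\ge m$,
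\[
\tfrac12\le E_*\big(L_n1(\hat k_n\ne1)\big)\le\big(\cE_\lambda(\pi)\,P_*\{\hat k_n\ne1\}\big)^{1/2}.
\]
The right side tends to zero. So every $\cK_m$ has $\lambda$-capacity zero, and (c) holds.

Assume (c). For $l\in\N$, cover $\cF$ by nonempty closed families $\cK_{lm}$, $m\in\N$, of $(1+l^{-2})$-capacity zero. Lemma \ref{lcoin}(a) gives one weight with $W_n(S,1/l)\uparrow\infty$ on $\cK_{lm}$ for all $l,m$. As $W_n$ is continuous in $S$, compactness implies $\min_{S\in\cK_{lm}}W_n(S,1/l)\to\infty$. For countably many divergent sequences there is a positive sequence $r_n\to\infty$ that is eventually below each of them. Hence, for all $S\in\cF$ and $t>0$,
\[
W_n(S,t)\ge r_n\quad\mbox{for all sufficiently large }n.
\]

Let $\hat\eta_n$ be a nonempty finite set of least size with $R_n(\hat\eta_n)<r_n^{1/4}$, or a fixed singleton if there is none. By continuity of $R_n$ on the sets of each size, it can be selected from a countable list, and so measurably.

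Fix the true parameter, and let $\epsilon>0$ be less than half of every distance between two elements of $\eta_0$. By Lemma \ref{lgauss} there is $\delta\in(0,1/2]$ such that $\Delta_j(\eta)\ge2\delta$ whenever $|\eta|\le k$ and $\eta$ has no element within $\epsilon$ of $\tau_j$. By Lemma \ref{lkey} and Markov's inequality, for large $n$ the event
\[
R_n(\eta_0)<r_n^{1/4},\qquad 1/Z_{nj\delta}\ge r_n^{1/4}\mbox{ for all }j\le k
\]
has probability at least $1-(4+2k)r_n^{-1/2}$. On this event $|\hat\eta_n|\le k$, and $\hat\eta_n$ has an element within $\epsilon$ of each $\tau_j$. Therefore $|\hat\eta_n|=k$, and $\hat\eta_n$ is within $\epsilon$ of $\eta_0$. This proves (b).

\subsection*{Proof of Theorem \ref{tgrowth}}
Let $\cG$ be defined by (\ref{egrowth}). It contains all sets of positive density. It is the union of the closed families $\cK_m=\{S:N_S(n)\ge a_n\mbox{ for all }n\ge m\}$. If $\pi(\cK_m)=1$, Hardy's inequality gives
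\[
\sum_{n\ge m}\frac{a_n^2}{n^2}\le\sum_n\Big(\frac1n\sum_{i\le n}\pi_i\Big)^2\le4\sum_i\pi_i^2.
\]
If the series diverges, every $\cK_m$ is therefore polar. Theorem \ref{tnumber}, for the family of all Gaussian distributions, gives the first claim.

If the series converges, put every $i$ into $S$ independently, with probability
\[
\pi_i=\min\big(1,\ 4a_{2i}/i+i^{-2/3}\big).
\]
Then $\sum_i\pi_i^2<\infty$, so $\cE_\lambda(\pi)=\prod_i(1+(\lambda-1)\pi_i^2)<\infty$ for every $\lambda$. Summing over $n/2\le i\le n$ gives $EN_S(n)\ge2a_n+n^{1/3}/2$ for large $n$. By Chernoff's bound, $N_S(n)<a_n$ then has probability at most $\exp(-n^{1/3}/16)$. Thus $S\in\cG$ almost surely, and $S\in\cF$ because it has density zero. Theorem \ref{tmain}(b), for the family ${\cal N}_p(\mu,I_p)$, gives the second claim.

\subsection*{Proof of Corollary \ref{cburst}}
(a) Suppose that $\cE=\cE_\lambda(\pi)<\infty$. For $l\ge2$ put $n=2^l$ and $r=\lceil\log l\rceil$. By (\ref{eenergy}) and the Cauchy--Schwarz inequality,
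\[
E\binom{N_S(n)}r=\sum_{T\subseteq[n],\,|T|=r}\pi\{S:T\subseteq S\}\le\cE^{1/2}\Big(\frac{en}{(\lambda-1)r}\Big)^{r/2}.
\]
Let $K=\max(1,e^{5/2}(\lambda-1)^{-1/2})$. If $N_S(n)\ge K\sqrt{nr}$, the binomial coefficient is at least $K^r(n/r)^{r/2}$. This event therefore has probability at most $\cE^{1/2}e^{-2r}\le\cE^{1/2}l^{-2}$. The Borel--Cantelli lemma and the monotonicity of $N_S$ give $\ell(S)<\infty$ almost surely. So $\cG$ is polar, and Theorem \ref{tmain}(a) applies.

(b) Let $K=3C$. Independently for all sufficiently large $m$, draw $l_m$ uniformly from $\{2^m,\ldots,2^{m+1}-1\}$. Put every $i\in(2^{l_m},2^{l_m+1}]$ into $S$ independently, with probability $K(m2^{-l_m})^{1/2}$. Two independent copies can meet at stage $m$ only if their values of $l_m$ agree. Hence
\[
\cE_\lambda(\pi)\le\prod_m\big(1+2^{-m}e^{(\lambda-1)K^2m}\big),
\]
which is finite if $(\lambda-1)K^2<\log2$. By Chernoff's bound, almost surely stage $m$ contributes at least $\frac K2(m2^{l_m})^{1/2}$ points for all large $m$. At $n=2^{l_m+1}$ one has $\log\log n\le m$, so $\ell(S)\ge K/\sqrt8\ge C$. As $S$ has density zero, $\pi(\cF)=1$, and Theorem \ref{tmain}(b) applies.

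(c) The first claim follows from (a). The sets $S$ for which both $S$ and $\N\setminus S$ have upper density 1 form a dense $G_\delta$ in $\{0,1\}^\N$, and they belong to $\cF$. By Baire's theorem, every countable cover of $\cF$ by closed families has a member with an interior point. This member contains a finite set, and the point mass at a finite set has finite energy. So condition (c) of Theorem \ref{tnumber} fails.

\subsection*{Proof of Corollary \ref{clattice}}
$\cG$ is the union, over $x\in\mathbb Z^d$, of the closed families $\cK_x$ of sets in which $x$ lies in an infinite component. For $d=2$, every $S\in\cK_x$ meets the $\ell^1$-sphere of radius $r$ around $x$, which has $4r$ points. If $\pi(\cK_x)=1$, it follows that $\sum_y\pi_y^2\ge\sum_r1/(4r)=\infty$. So $\cK_x$ is polar, and Theorem \ref{tnumber} applies.

Benjamini et al.\ (1998, Theorem 1.3 and its proof in their Section 3) construct a random infinite oriented path from the origin in $\mathbb Z^3$, such that the number of common vertices of two independent copies has an exponential tail. For $d\ge3$, both this path and its complement in $\mathbb Z^d$ belong to $\cG$. So $\cF$ is not polar, and Theorem \ref{tmain}(b) applies.

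\subsection*{Proof of Theorem \ref{torder}}
Assume the growth condition. Let $J_n(\eta)$ be the distance of $n^{-1/2}\sum_{i\le n}u(X_i)$ from $V_\eta$. Let $\hat\eta_n$ be the first member of a dense list of sets of size $k$ that minimises $J_n$ up to an error of 1. This estimator is symmetric. The variable $Y_n=n^{-1/2}\|\sum_{i\le n}\zeta_i\|$ has $EY_n^2\le1$, and
\[
J_n(\eta_0)\le Y_n,\qquad J_n(\eta)\ge\Delta_j(\eta)N_{S_j}(n)/\sqrt n-Y_n.
\]
Thus $\Delta_j(\hat\eta_n)\le(2Y_n+1)\sqrt n/N_{S_j}(n)$, which tends to zero in probability for every $j$. Consistency follows from Lemma \ref{lgauss}.

Conversely, let $S\in\cF$ have $N=N_S(n)\le C\sqrt n$ for infinitely many $n$. Choose $\lambda>1$ with $e^{(\lambda-1)C^2}\le5/4$. Define $P_*$, $P_S$ and $P'_S$ as in the proof of Theorem \ref{tmain}(b) with $k=2$. The distribution of a symmetric estimator does not change if $S\cap[n]$ is replaced by a uniformly distributed subset of $[n]$ of size $N$. For the above $n$, by (\ref{eenergy}), this random subset has energy at most
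\[
\big(1+(\lambda-1)N^2/n^2\big)^n\le5/4.
\]
By (\ref{esecond}), both resulting mixtures are within total variation distance $1/4$ of $P_*$. The distributions of the estimator under $P_S$ and $P'_S$ are therefore within $1/2$ of each other for infinitely many $n$. It cannot be consistent under both.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010). On combinatorial testing problems. {\it Annals of Statistics} 38, 3063--3092.
\item Ambrosio, L., S. Di Marino, and G. Savar\'e (2015). On the duality between $p$-modulus and probability measures. {\it Journal of the European Mathematical Society} 17, 1817--1853.
\item Arias-Castro, E., E. J. Cand\`es, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze. {\it Annals of Statistics} 36, 1726--1757.
\item Benjamini, I., R. Pemantle, and Y. Peres (1998). Unpredictable paths and percolation. {\it Annals of Probability} 26, 1198--1211.
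\item Berger, N. and Y. Peres (2013). Detecting the trail of a random walker in a random scenery. {\it Electronic Journal of Probability} 18(87), 1--18.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. {\it Mathematische Zeitschrift} 180, 225--234.
\item Bryant, P. G. (1991). Large-sample results for optimization-based clustering methods. {\it Journal of Classification} 8, 31--44.
\item Cai, T. T., J. Jin, and M. G. Low (2007). Estimation and confidence sets for sparse normal mixtures. {\it Annals of Statistics} 35, 2421--2449.
\item Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. {\it Annals of Statistics} 22, 106--117.
\item Gadat, S., J. Kahn, C. Marteau, and C. Maugis-Rabusseau (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 56, 1391--1418.
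\item Hennig, C. (2023). Parameters not empirically identifiable or distinguishable, including correlation between Gaussian observations. {\it Statistical Papers}, doi:10.1007/s00362-023-01414-3; arXiv:2108.09227.
\item Lev, N., R. Peled, and Y. Peres (2015). Separating signal from noise. {\it Proceedings of the London Mathematical Society} 110, 883--931.
\item Redner, R. A. and H. F. Walker (1984). Mixture densities, maximum likelihood and the EM algorithm. {\it SIAM Review} 26, 195--239.
\item Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. {\it Annals of Mathematical Statistics} 39, 209--214.
\item Zheng, Z. and Y. Wang (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
\end{list}
\end{document}
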